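# Locating a largest empty annulus requires cubic time under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of maximum width is to be placed among $n$ sites so that it contains none of them and has sites on both sides. In the Euclidean plane this can be done in cubic time. We prove that, under the Strong Exponential Time Hypothesis, no algorithm needs only $O(n^{3-\varepsilon})$ time, even to approximate the width within a constant factor. Under the same hypothesis, in fixed dimension $d\ge2$ and for $0\le\alpha<d/(d+1)$, approximation within a factor $n^\alpha$ requires time $n^{(d+1)(1-\alpha)-o(1)}$. This holds for every norm whose unit sphere has a smooth, positively curved piece. For the Euclidean norm we give exact and approximate algorithms that attain these exponents.

*Keywords:* Continuous location; Obnoxious facility; Largest empty annulus; Margin maximization; Conditional lower bound; Approximation

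## 1. Introduction

Several location models ask for a circle surrounded by a wide band that is free of sites. Plastria, Gordillo and Carrizosa [17] study the semi-obnoxious version, where it is known in advance that the demand points belong inside and the protected regions outside. They solve it by enumerating a finite dominating set, and close by raising the cost of this enumeration and the extension to higher dimensions. They also point to a related model in which no side is prescribed for any site. This is the *largest empty annulus problem*, which may also be read as the location of a ring-shaped obnoxious facility. We settle both issues for that problem, conditionally on a standard hypothesis.

The problem was introduced in 2003 by Díaz-Báñez, Hurtado, Meijer, Rappaport and Sellarès [5], who solved it in $O(n^3\log n)$ time. An $O(n^3)$ algorithm for a colored generalization appears in [3]. Bae, Baral and Sinha Mahapatra [2] ask for a faster algorithm or a nontrivial lower bound, noting that nothing beyond $\Omega(n)$ was known.

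Conditional lower bounds for geometric problems go back to the quadratic bounds of Gajentaan and Overmars [10], based on 3SUM. Now that 3SUM has a subquadratic algorithm, Fischer [9] has recovered many of them from the arithmetic progression hypothesis of [6]; see [18] for related work on progressions and collinear points. Munteanu, Omlor and Phillips [16] obtain an $n^d$ bound for halfspace classification from the affine degeneracy conjecture. Künnemann [12] obtains a tight bound for Klee's measure problem from the hyperclique hypothesis. To our knowledge none of this work gives a cubic bound for the annulus.

Our results are as follows.

- Under the Strong Exponential Time Hypothesis (SETH), or under the 3-uniform hyperclique hypothesis, the planar problem has no $O(n^{3-\varepsilon})$ algorithm. In fixed dimension $d$ the exponent is $d+1$.
- Under either hypothesis, an approximation factor $n^\alpha$ with $\alpha<d/(d+1)$ cannot lower the exponent below $(d+1)(1-\alpha)$.
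- These bounds hold for every norm whose unit sphere has a smooth, positively curved piece, including $\ell_p$ for all $1<p<\infty$.
- For the Euclidean norm the exponents are attained. The exact optimum is found in $O(n^{d+1})$ expected time, and a $G$-approximation, $2\le G\le n$, in $O(n\log n+(n/G)^{d+1})$ time.

Storing variables in the digits of integers and forcing a separator through gates are familiar devices in such reductions, and we claim no priority for the hardness of linear patterns as such. Two features of the annulus problem need new arguments. First, every instance has an empty annulus of width at least $1/n$ times its diameter. The construction therefore cannot be shrunk to an infinitesimal one in which circles depend linearly on their parameters. We keep the nonlinear terms and guess a small fraction of their digits. Second, the sites carry no labels, so a small circle may simply cut out a piece of a gate. We exclude all unintended circles by a Cantor-like system of blinds.

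Section 2 formulates the model and the hypotheses. The lower bound is proved in Section 3 and the algorithms are given in Section 4. Section 5 illustrates the construction.

## 2. The model

### 2.1. The optimization problem

Let $P$ be a set of $n\ge2$ sites in $\mathbb R^d$, with $d\ge2$ fixed. Distances are measured by a norm $\|\cdot\|$ with unit ball $\mathbb B$, and $|\cdot|$ is the Euclidean norm. Balls and spheres refer to $\|\cdot\|$ unless stated otherwise.

An *empty annulus* is a set $\{p: r_+<\|p-x\|<r_-\}$ that contains no site, while some site is at distance at most $r_+$ from $x$ and another at distance at least $r_-$. Its *width* is $r_--r_+$. Let $w(x)$ be the largest gap between consecutive elements of $\{\|p-x\|:p\in P\}$, taken as $0$ if there is only one element. The problem is to find
$$w^*(P)=\sup_{x\in\mathbb R^d}w(x).$$
The supremum may be approached only as $x$ tends to infinity. The quadratic margin $r_-^2-r_+^2$ of [17] is unbounded when the sites have no labels, so we use the width, as in [5].

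A *$G$-approximation* is a number $w$ with $w^*/G\le w\le w^*$.

**Definition 1.** A norm is *curved* if some nonempty relatively open part of its unit sphere is a $C^\infty$ hypersurface with definite second fundamental form.

### 2.2. The hypotheses

SETH [11] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. The 3-uniform hyperclique hypothesis [13] states that for no $b>3$ and $\delta>0$ can a $b$-clique in a 3-uniform hypergraph on $M$ vertices be detected in $O(M^{(1-\delta)b})$ time.

Our conclusions hold in the machine model, deterministic or randomized, for which the hypothesis is assumed. The reduction itself uses only integers of logarithmic length.

**Definition 2.** An instance of $\mathrm{CSP}(k,b)$ has $b$ variables with domain $\{0,\dots,M-1\}$, and a table $\mathcal R_I$ of permitted value tuples for every set $I$ of $k$ variables. It is *satisfiable* if some assignment is permitted by all tables.

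**Lemma 3.** *Under either hypothesis, for every $0<\delta<1/4$ there is a $k$ such that $\mathrm{CSP}(k,b)$ has no $O(M^{(1-\delta)b})$ algorithm for any $b\ge2k$.*

**Proof.** Hyperclique detection is a special case of $\mathrm{CSP}(3,b)$.

Under SETH, choose $k$ so that $k$-SAT has no $O(2^{(1-\delta/2)\nu})$ algorithm. Divide the Boolean variables into $b$ blocks, and regard each block as one variable with $M=2^{\lceil\nu/b\rceil}$ values. Every clause involves at most $k$ blocks, so the tables can be written in time $M^k\nu^{O(1)}$. An $O(M^{(1-\delta)b})$ algorithm would then contradict the choice of $k$. □

## 3. Necessary running time

**Theorem 4.** *Assume SETH or the 3-uniform hyperclique hypothesis. Fix $d\ge2$, a curved norm on $\mathbb R^d$, and constants $c\ge1$, $0\le\alpha<d/(d+1)$ and $\varepsilon>0$. Then no algorithm computes a $cn^\alpha$-approximation of $w^*$ in time*
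$$O\big(n^{(d+1)(1-\alpha)-\varepsilon}\big),$$
*even when the sites have integer coordinates bounded by a polynomial in $n$.*

The proof has an arithmetic part and a geometric part.

### 3.1. Polynomials through prescribed lists

A *list system* on a finite set $T$ of integers is a family $(A_t)_{t\in T}$ of subsets of $\mathbb Z$. The next theorem encodes a constraint problem in the values of a polynomial of degree at most $g$ at $D$ nodes. The essential point is in part (b): the values at the other nodes may be arbitrary. This will allow them to be nonlinear functions of the $D$ chosen ones.

**Theorem 5.** *Fix integers $g,k\ge1$, a nonempty set $S\subseteq\{0,\dots,g\}$ of size $D$, and $0<\eta<1$. There are an integer $b\ge2k$ and a finite set of integers $T\supseteq\{0,\dots,g\}$ with the following property. With each instance of $\mathrm{CSP}(k,b)$ one can associate an integer $N$ satisfying*
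$$M^b\le N^D,\qquad N^{D-\eta}=O(M^b),$$
*and $O(N^\eta)$ list systems on $T$, such that:*

*(a) If, for one of the systems, some real polynomial $F$ of degree at most $g$ satisfies $\operatorname{dist}(F(t),A_t)\le4$ for all $t\in T$, then the instance is satisfiable.*

*(b) If the instance is satisfiable, there are integers $x_i\in[0,N)$, $i\in S$, for which the following holds. For every real polynomial $F$ of degree at most $g$ with $\operatorname{dist}(F(i),x_i+N\mathbb Z)\le1$ for all $i\in S$, one of the systems has*
$$\mathbb Z\cap[F(t)-4,F(t)+4]\subseteq A_t\qquad\text{for all }t\in T.$$

*Once the tables are stored, producing the next system, or testing an $O(\log N)$-bit integer for membership in a list, takes time polylogarithmic in $N$.*

**Proof.** Put $\eta'=\eta/(2g+2)$.

*1. Positions that do not collide.* Choose distinct primes $\pi_{ij}>g$ for $1\le i\le k$ and $0<|j|\le g$. Let $Q$ be their product and $b$ the number of residues modulo $Q$ that are coprime to $Q$. Take the primes so large that $b\ge2k$ and $b\ge(1-\eta')Q$. We use these $b$ residues as the names of the variables.

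For a set $I=\{v_1,\dots,v_k\}$ of variables, the Chinese remainder theorem gives $s(I)\in\{1,\dots,Q\}$ with $v_i+j\,s(I)\equiv0\pmod{\pi_{ij}}$ for all $i,j$. Hence
$$\gcd\big(u+j\,s(I),\,Q\big)>1\quad\text{whenever } u\bmod Q\in I\text{ and }0<|j|\le g. \tag{1}$$

*2. The encoding.* Let $L_0,\dots,L_g$ be the Lagrange basis for the nodes $0,\dots,g$. The polynomials $g!L_i$ have integer coefficients. Let $\Gamma$ be the sum of the absolute values of all these coefficients. Put $B=8\Gamma m$, where the constant integer $m$ is so large that $m\ge B^{1-\eta'}$ and $B>g$. Define
$$T=\{0,\dots,g\}\cup\{B,B^2,\dots,B^Q\},\qquad E=4\,g!+9\Gamma B^{gQ},$$
and fix an integer $u_0$ with $B^{u_0}>4E$. None of these constants depends on the instance.

Let $\ell\ge1$ be least with $m^{D\ell}\ge M$, and put
$$N=B^{u_0+(\ell+g)Q},\qquad U=\{u\in\mathbb Z: u_0\le u<u_0+\ell Q,\ \gcd(u,Q)=1\},$$
$$X=\Big\{\sum_{u\in U}x_uB^u: x_u\in\{0,\dots,m-1\}\Big\}.$$
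Then $|X|=m^{\ell b}=\Omega(N^{1-2\eta'})$. Also $M^b\le|X|^D=O(M^b)$. Since $2\eta'D\le\eta$, the two stated bounds on $N$ follow.

For $x=(x_0,\dots,x_g)\in X^{g+1}$, write $x_{i,u}$ for the base-$B$ digits of $x_i$. Give variable $v$ the value $z_v(x)$ whose $D\ell$ base-$m$ digits are the $x_{i,u}$ with $i\in S$, $u\in U$ and $u\equiv v\pmod Q$, in a fixed order. Every assignment arises in this way from a choice of $(x_i)_{i\in S}$. Values of $M$ or more appear in no table.

*3. Reading $k$ variables from one value.* Put $F_x=\sum_ix_iL_i$, and let $s=s(I)$. We claim that the tuple $z_I(x)=(z_v(x))_{v\in I}$ can be computed from any number
$$y\in g!F_x(B^s)+N\mathbb Z+[-E,E]. \tag{2}$$

For $u\in U$ define integers $c_{u,e}$ by
$$g!\sum_ix_{i,u}L_i(t)=\sum_{e=0}^gc_{u,e}t^e,$$
and let $c_{u,e}=0$ for $u\notin U$. Then
$$g!F_x(B^s)=\sum_{h\ge0}C_hB^h,\qquad C_h=\sum_{e=0}^gc_{h-es,\,e},\qquad |C_h|\le\Gamma m=B/8.$$

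Take $u\in U$ with $u\bmod Q\in I$, take $0\le e\le g$, and put $h=u+es$. By (1), the only term of $C_h$ that can be nonzero is $c_{u,e}$. Moreover $h\ge u_0$, and $B^{h+1}$ divides $N$. So $y/B^h$ is the sum of a multiple of $B$, of $c_{u,e}$, and of a remainder whose absolute value is at most
$$\frac{B}{8(B-1)}+\frac{E}{B^{u_0}}<\frac12.$$
Rounding and reducing modulo $B$ recovers $c_{u,e}$. From these coefficients we get $x_{i,u}=\sum_ec_{u,e}i^e/g!$, and hence $z_I(x)$.

Denote the result of this procedure by $\mathrm{read}_I(y)$. If the procedure produces an invalid digit, its result is taken to lie outside $\mathcal R_I$.

*4. The lists.* Let $W$ consist of the integers in $[0,N)$ whose base-$B$ digits at the positions of $U$ are all multiples of $m$. As $m$ divides $B$,
$$\mathbb Z=W+X+N\mathbb Z,\qquad |W|=N/|X|=O(N^{2\eta'}).$$
There is one system for each $\omega\in W^{g+1}$, so there are $O(N^\eta)$ systems. With $F_\omega=\sum_i\omega_iL_i$, its lists are
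$$A_i=\{y\in\mathbb Z:\operatorname{dist}(y,\ \omega_i+X+N\mathbb Z)\le5\}\qquad(0\le i\le g),$$
$$A_{B^s}=\{y\in\mathbb Z:\mathrm{read}_I\big(g!y-g!F_\omega(B^s)\big)\in\mathcal R_I\text{ for all }I\text{ with }s(I)=s\}\qquad(1\le s\le Q).$$
The bounds on running time are immediate.

Suppose that $F$ has degree at most $g$ and that, for some $x\in X^{g+1}$,
$$\operatorname{dist}(F(i),\ \omega_i+x_i+N\mathbb Z)\le9\qquad(0\le i\le g). \tag{3}$$
Let $y$ be an integer with $|y-F(B^s)|\le4$. Lagrange interpolation shows that $g!y-g!F_\omega(B^s)$ has the form (2). Therefore
$$y\in A_{B^s}\iff z_I(x)\in\mathcal R_I\text{ for all }I\text{ with }s(I)=s. \tag{4}$$

*5. Proof of (a) and (b).* In (a), the conditions at $0,\dots,g$ give an $x$ satisfying (3). By (4), the conditions at the other nodes show that $z(x)$ is permitted by every table.

For (b), choose $x_i\in X$, $i\in S$, encoding a satisfying assignment. Given $F$, put $\omega_i=0$ for $i\in S$. For $i\notin S$, choose $\omega_i\in W$ and $x_i\in X$ with $\lfloor F(i)\rfloor\in\omega_i+x_i+N\mathbb Z$. Then (3) holds with $1$ in place of $9$. This gives the required inclusion at the nodes $0,\dots,g$, and (4) gives it at the others. □

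### 3.2. Caps, blinds and the set of sites

The normals of the curved part of the unit sphere fill an open set of directions, so one of them is rational. After a linear change of coordinates with an integer matrix, we may assume that it points straight down. Write points as $(a,y)$, with *position* $a\in\mathbb R^{d-1}$ and *height* $y$.

Let $q$ be the lowest point of $\mathbb B$. For a small constant $0<\rho\le1$ and all $|\xi|\le\rho$, the vertical line through $q+(\xi,0)$ passes through the interior of $\mathbb B$. It meets $\mathbb B$ in a segment of length at least $\rho$, with lower endpoint $q+(\xi,\psi(\xi))$. Here $\psi$ is smooth with positive definite Hessian, $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $\Phi$ be the Hessian at $0$.

Since $\mathbb B=-\mathbb B$, each sphere of radius $R$ has a lower and an upper *cap*. These are the graphs of functions
$$f(a)=y^*+sR\,\psi\big(s(a-a^*)/R\big),\qquad|a-a^*|\le\rho R,\quad s=\pm1,$$
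where $(a^*,y^*)$ is the lowest or the highest point of the sphere, respectively. We use two facts.

- **(C1)** On a cap, $|\nabla f(a)|=\Theta(|a-a^*|/R)$, and the derivatives of $f$ of any fixed order $j\ge1$ are $O(R^{1-j})$.
- **(C2)** A point of the sphere with an outer normal $(\nu,\pm1)$, where $|\nu|$ is below a suitable constant, lies on a cap, and $|\nabla f|=|\nu|$ there.

The first follows from the formula for $f$. For the second, $\nabla\psi$ is a diffeomorphism near $0$, so some point of a cap has the given normal. By strict convexity of $\psi$, the supporting hyperplane at that point touches the ball nowhere else.

Fix an integer $r\ge1$ and put
$$\gamma(t)=(t,t^2,\dots,t^{d-1}),\qquad g=(d-1)(r+4).$$
The $d+1$ polynomials
$$1,\ t,\ \dots,\ t^{d-1},\ \langle\Phi\gamma(t),\gamma(t)\rangle \tag{5}$$
have distinct degrees, all at most $g$. So there is a set $S\subseteq\{0,\dots,g\}$ of $D=d+1$ nodes on which their evaluation matrix is nonsingular. Apply Theorem 5 with this $g$ and $S$, leaving $k$ and $\eta$ to be chosen later.

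From now on $N$ is sufficiently large. Implied constants may depend on the norm, $d$, $r$ and $T$, but not on the instance. Put
$$\lambda=\lceil N^{1/r}\rceil,\qquad H=\lambda^{r+3},\qquad Y=\lambda N,\qquad a_t=H\gamma(t)\quad(t\in T),$$
$$Z=\Big\{a_t+\sum_{j=0}^{r+3}\epsilon_j\lambda^je_1:\ t\in T,\ \epsilon_j\in\{0,1\}\Big\}\subset\mathbb Z^{d-1},$$
where $e_1$ is the first unit vector. The set $Z$ has bounded size and diameter $O(H)$, and it contains $a_0=0$. Changing one $\epsilon_j$ shows that
$$\text{for each }a\in Z\text{ and }0\le j\le r+3\text{ there is }a'\in Z\text{ with }|a-a'|=\lambda^j. \tag{6}$$

The *axis* of $a\in Z$ is the segment $\{a\}\times[-2Y,2Y]$. Given a list system, let $K$ be the union of the following unit edges of the grid $\mathbb Z^d$.

1. **Slats.** For every $a\in Z$ and every integer $|y|\le2Y$, take all grid edges in the horizontal cube $(a+[-\lambda^2,\lambda^2]^{d-1})\times\{y\}$. They form one connected *slat*. In the plane this is a horizontal segment. The slats of $a$ together form a *blind*.
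2. **Walls.** For every two points of $Z$, take a shortest grid path between them, and place a copy at each of the heights $2Y$ and $-2Y$.
3. **Ends.** On every axis take all edges with $Y\le|y|\le2Y$.
4. **Closed gates.** For $t\in T$ take the edge $\{a_t\}\times[y,y+1]$ for every integer $-Y\le y<Y$ with $y\notin A_t$.

The number of edges is $O(Y\lambda^{2d-2}+H)=O(N^\chi)$, where $\chi=1+2d/r$. For an integer $\sigma\ge1$ the set of sites is
$$P=K\cap\sigma^{-1}\mathbb Z^d,\qquad n=O(\sigma N^\chi). \tag{7}$$

**Lemma 6.** *Suppose that a cap $f$ of a sphere of radius $R\ge\lambda H$ is defined at all $a_t$. Then some real polynomial $F$ of degree at most $g$ satisfies $|F(t)-f(a_t)|\le1$ for all $t\in T$.*

**Proof.** Take the Taylor polynomial of $f$ of degree $r+4$ at $a_0=0$. By (C1), its error at $a_t$ is $O(H^{r+5}/R^{r+4})=O(H/\lambda^{r+4})=O(1/\lambda)$. Compose it with $t\mapsto H\gamma(t)$. □

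### 3.3. Every wide annulus yields a solution

Let $c_1$ be a constant with $|v|/c_1\le\|v\|\le c_1|v|$ for all $v$.

**Theorem 7.** *If $w^*(P)>c_1/\sigma$ for one of the list systems, then the instance is satisfiable.*

**Proof.** Take an empty annulus of width greater than $c_1/\sigma$. Let $\Sigma$ be its middle sphere and $R$ the radius of $\Sigma$. Every point of $K$ is within distance $c_1/(2\sigma)$ of a site, so $\Sigma$ misses $K$. There are points of $K$ on both sides of $\Sigma$.

Every connected component of $K$ contains a slat. Hence a whole slat lies inside $\Sigma$, and $R=\Omega(\lambda^2)$. The union of $K$ and the axes is connected, so $\Sigma$ meets some axis.

*1. The sphere is almost horizontal wherever it meets an axis.* Let $p=(a,y)\in\Sigma$ lie on the axis of $a$. Since the ends belong to $K$, we have $|y|<Y$.

Contract the ball bounded by $\Sigma$ towards $p$ until it has a constant radius, large enough to guarantee that it contains a point of $\mathbb Z^d$. By convexity the smaller ball lies in the original one, and it contains $p$. The lattice point is thus at distance $O(1)$ from $p$. It belongs to a slat of $a$ at some height $y+h$, with $h=O(1)$.

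This slat is connected and misses $\Sigma$, so all of it is inside $\Sigma$. In particular the points $(a\pm\lambda^2e_i,\ y+h)$ are inside, for $1\le i<d$. Any outer normal $(\nu,\nu_d)$ at $p$ therefore satisfies $\lambda^2|\nu_i|+h\nu_d\le0$ for these $i$, whence $|\nu|=O(|\nu_d|/\lambda^2)$. By (C2) and (C1), $p$ lies on a cap $f$, and
$$|\nabla f(a)|=O(\lambda^{-2}),\qquad|a-a^*|=O(R/\lambda^2). \tag{8}$$

*2. The cap reaches the nearby axes.* Fix such an $a$ and its cap $f$. Let $a'\in Z$ satisfy $|a'-a|\le\rho R/2$. The grid path from $a$ to $a'$ stays within distance $|a'-a|$ of $a$. By (8) it stays in the domain of $f$.

Along this path $f$ is continuous, starts in $(-2Y,2Y)$, and avoids the values $\pm2Y$ because of the walls. So the same cap meets the axis of $a'$. Step 1 applied at that point gives $|a'-a^*|=O(R/\lambda^2)$, and hence
$$|a'-a|=O(R/\lambda^2). \tag{9}$$

*3. The radius is large.* Let $\lambda^j$ be the largest power of $\lambda$ not exceeding $\rho R/2$. Then $j\ge0$ and $\lambda^j>\rho R/(2\lambda)$. If $j\le r+3$, the point $a'$ provided by (6) contradicts (9), since $\lambda$ is large. Therefore
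$$\rho R/2\ge\lambda^{r+4}=\lambda H.$$

*4. The cap passes through the lists.* The bound just found exceeds the diameter of $Z$. By Step 2 the cap meets every axis. It meets the axis of $a_t$ outside $K$, so $y<f(a_t)<y+1$ for some $y\in A_t$. Lemma 6 now gives a polynomial $F$ with $\operatorname{dist}(F(t),A_t)\le2$ for all $t\in T$, and Theorem 5(a) applies. □

### 3.4. Every solution yields a wide annulus

**Theorem 8.** *There is a constant $w_0>0$ such that, if the instance is satisfiable, one of the list systems has $w^*(P)\ge w_0$ for every $\sigma$.*

**Proof.** Let $x=(x_i)_{i\in S}$ be given by Theorem 5(b).

*1. A cap with prescribed heights.* For $(\zeta,\beta,\kappa)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$ near the origin and bounded $\xi$, define the smooth function
$$\Psi(\zeta,\beta,\kappa;\xi)=\zeta+\int_0^1\langle\nabla\psi(\beta+s\kappa\xi),\xi\rangle\,ds.$$
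For $\kappa\ne0$ it equals $\zeta+(\psi(\beta+\kappa\xi)-\psi(\beta))/\kappa$. It vanishes at $(\zeta,\beta,\kappa)=0$, where its differential is
$$\zeta+\langle\Phi\beta,\xi\rangle+\tfrac12\kappa\langle\Phi\xi,\xi\rangle.$$
By the choice of $S$ in (5), the map
$$(\zeta,\beta,\kappa)\mapsto\big(\Psi(\zeta,\beta,\kappa;\gamma(i))\big)_{i\in S}$$
has an invertible differential $J$ at the origin.

Fix an integer vector $v\in\mathbb Z^S$ such that the $\kappa$-coordinate of $J^{-1}(v+z)$ is at least $1$ for all $z\in[0,1]^S$. Since $N/H\le\lambda^{-3}$, the inverse function theorem solves
$$H\Psi(\zeta,\beta,\kappa;\gamma(i))=x_i+Nv_i\qquad(i\in S)$$
with
$$(\zeta,\beta,\kappa)=J^{-1}(x+Nv)/H+O(N^2/H^2).$$
In particular $(\zeta,\beta,\kappa)=O(N/H)$ and $\kappa>0$.

Put $R=H/\kappa$ and $a^*=-R\beta$, and define
$$f(a)=H\zeta-R\psi(\beta)+R\psi\big((a-a^*)/R\big).$$
This is the lower cap of a sphere of radius $R=\Omega(\lambda^3H)$. For $|a|=O(H)$ we have $|a-a^*|/R=O(N/H)$ and $f(a)=H\Psi(\zeta,\beta,\kappa;a/H)$. Hence in this range
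$$|f(a)|=O(N),\qquad|\nabla f(a)|=O(\lambda^{-3}), \tag{10}$$
and $f(a_i)=x_i+Nv_i$ for $i\in S$.

*2. The choice of the system.* Let $F$ be the polynomial of Lemma 6. It satisfies the condition of Theorem 5(b). Choose a system in which $A_t$ contains every integer within $4$ of $F(t)$.

*3. Avoiding the obstacles.* For each $a\in Z$, the numbers $\phi\in[0,1]$ with $\operatorname{dist}(f(a)+\phi,\mathbb Z)<1/(4|Z|)$ form a set of measure $1/(2|Z|)$. Choose $\phi$ outside all these sets, and raise the sphere by $\phi$. Call the result $\Sigma$.

Every $(a,y)\in K$ satisfies $|y-f(a)-\phi|\ge1/(8|Z|)$, as the following cases show.

- On a slat, $y$ is an integer, and by (10) $f$ varies by only $O(1/\lambda)$ across the slat.
- On the walls and the ends, $|y|\ge\lambda N$, whereas $|f|=O(N)$.
- On a closed gate $\{a_t\}\times[y_0,y_0+1]$ we have $|y_0-F(t)|>4$. So $|y-f(a_t)-\phi|>1$.

Above the positions in question, the rest of $\Sigma$ lies at least $\rho R$ higher than the cap, and $\rho R$ is much larger than $Y$. As $f$ is 1-Lipschitz there, the Euclidean distance from $\Sigma$ to $K$ is at least $\theta=1/(16|Z|)$.

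The annulus with radii $R\pm\theta/c_1$ around the center of $\Sigma$ thus contains no site. The site $(0,2Y)$ is inside it and the site $(0,-2Y)$ is outside. Take $w_0=2\theta/c_1$. □

### 3.5. Proof of Theorem 4

Suppose that the algorithm exists. By increasing $\alpha$ slightly and decreasing $\varepsilon$, we may assume that $\alpha$ is rational, $\varepsilon<1$ and $(d+1)(1-\alpha)-\varepsilon>1$. Write $D=d+1$.

Choose $r$ so that $\chi(D-\varepsilon)\le D-\varepsilon/2$. This fixes $g$ and $S$. Put $\eta=\varepsilon/8$ and $\delta=\varepsilon/(5D)$, and take $k$ from Lemma 3. Finally take $b$ and $T$ from Theorem 5.

Given an instance of $\mathrm{CSP}(k,b)$, construct the set (7) for each list system, with
$$\sigma=\big\lceil C\,N^{\chi\alpha/(1-\alpha)}\big\rceil$$
for a large constant $C$. Then $n=O(CN^{\chi/(1-\alpha)})$ and $cn^\alpha=O(C^{\alpha-1}\sigma)$, with implied constants independent of $C$. Fix $C$ so that $cn^\alpha<w_0\sigma/c_1$.

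By Theorems 7 and 8, the instance is satisfiable exactly when the approximation exceeds $c_1/\sigma$ for at least one system. Multiplying by $\sigma$ and returning to the original coordinates makes all sites integral. Their coordinates are $O(\sigma H)$, which is polynomial in $n$, since $n\ge\sigma$ and $n\ge N$.

For one system, constructing the sites and running the algorithm take time
$$O\big(N^{\chi(D-\varepsilon/(1-\alpha))}\big)=O\big(N^{D-\varepsilon/2}\big).$$
All systems together take $O(N^{D-3\varepsilon/8})$. Since $N^{D-\varepsilon/8}=O(M^b)$, this is $O(M^{(1-\varepsilon/(4D))b})$.

Reading the tables takes $O(M^k)$, with $k\le b/2$. A randomized algorithm is repeated $O(\log N)$ times on each system. The total remains $O(M^{(1-\delta)b})$, contrary to Lemma 3. □

**Remark 9.** Moving every site by at most $\theta$ changes $w^*$ by at most $2\theta$. The gap between the two cases therefore survives small perturbations, and the hardness does not come from degenerate positions.

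## 4. Algorithms attaining the bounds

In this section the norm is Euclidean. We use a real RAM with the floor function, in which algebraic problems of constant size take constant time.

### 4.1. Exact solution

The planar case of the next bound is known [3]. Our method treats each feasible labeling of the sites as a push–pull problem like that of [17], with the width as objective.

We use two published results. An arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$ has $O(n^{d+1})$ incidences between cells and facets, and can be constructed in $O(n^{d+1})$ time [7,8]. An LP-type problem of bounded combinatorial dimension can be solved with an expected linear number of violation tests and basis computations [15]. The use of Helly's theorem below follows Amenta [1].

**Theorem 10.** *For the Euclidean norm in fixed dimension $d\ge2$, the value $w^*$ can be computed in $O(n^{d+1})$ expected time.*

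**Proof.** Associate with a site $p$ the hyperplane $u=|p|^2-2\langle p,x\rangle$ in the space of pairs $(x,u)$. The point $(x,R^2-|x|^2)$ is above this hyperplane exactly when $|x-p|<R$.

Consider a cell of the arrangement that has both lower and upper facets. Let $G_+$ and $G_-$, respectively, be the sites defining them. Put
$$r_+(x)=\max_{p\in G_+}|x-p|,\qquad r_-(x)=\min_{p\in G_-}|x-p|.$$
If $r_+(x)<R<r_-(x)$, then $(x,R^2-|x|^2)$ is in the cell, so no site is at distance $R$ from $x$. Conversely, every empty annulus gives a vertical segment in such a cell. Thus $w^*$ is the largest, over these cells, of $\sup_x(r_-(x)-r_+(x))$. It suffices to compute this positive number in expected time $O(|G_+|+|G_-|)$.

Restrict the center to $|x|\le\bar R$, with $\bar R$ sufficiently large. Keep one fixed site from each group in every subproblem. For a subset of the sites, maximize $(r_--r_+,\,x)$ lexicographically, subject to $|x-p|\le r_+$ for its sites in $G_+$ and $|x-p|\ge r_-$ for those in $G_-$. The optimal triple $(x,r_+,r_-)$ is unique. It changes on adding a site exactly when it violates that site's constraint. So the problem is of LP-type.

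To bound its dimension, let a subproblem have optimum $(w,x^*)$. Here $w>0$. For each of its pairs $p\in G_+$ and $p'\in G_-$, consider
$$\{x:\ |x|\le\bar R,\ (|x-p'|-|x-p|,\ x)>_{\rm lex}(w,x^*)\}.$$
This set is convex. Indeed, $\{x:|x-p'|-|x-p|\ge w\}$ is either a convex region bounded by a hyperboloid sheet or a ray. The strict inequality defines its interior, and the union of this interior with any convex subset of the region is convex.

By optimality these sets have no common point. By Helly's theorem at most $d+1$ of them already have none. The corresponding pairs, together with two sites attaining the radii at $x^*$, determine the same optimum. The dimension is therefore at most $2d+4$.

Each primitive operation is a semialgebraic question about $\bar R$ and a bounded number of sites. Its answer is constant for large $\bar R$ and can be found in constant time. We run the algorithm with these answers, and let $\bar R\to\infty$ in the value of the final basis. □

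### 4.2. Approximate solution

We merge approximate distance sets along a quadtree, in the spirit of Brady's fast Radon transform [4] and the hierarchical method for halfspaces in [14]. First, all centers, however remote, are replaced by a small finite set.

**Lemma 11.** *Let $o\in\mathbb R^d$ and $0<\theta\le\ell$, and write $\varphi_p(x)=|x-p|-|x-o|$. There is a set of $O((\ell/\theta)^d)$ centers in which every $x\in\mathbb R^d$ has a representative $x'$, computable in constant time, with*
$$|\varphi_p(x)-\varphi_p(x')|\le9\sqrt d\,\theta\qquad\text{whenever }|p-o|\le\ell.$$

**Proof.** Write $x=o+\ell z/(1-|z|)$ with $|z|<1$, and put $\mu=1+|x-o|/\ell=1/(1-|z|)$. The map $z\mapsto x$ stretches by $\ell\mu^2$ in the radial direction and by $\ell\mu$ in the directions orthogonal to it.

For $x\ne o,p$, the gradient of $\varphi_p$ is $e'-e$, where $e'$ and $e$ are the unit vectors along $x-p$ and $x-o$. We have
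$$|e'-e|\le\min\{2,\ 2\ell/|x-o|\}\le4/\mu,\qquad|\langle e'-e,e\rangle|=\tfrac12|e'-e|^2\le8/\mu^2.$$
So $\varphi_p$ is $9\ell$-Lipschitz as a function of $z$. Round each coordinate of $z$ towards zero to a multiple of $\theta/\ell$. □

**Theorem 12.** *For the Euclidean norm in fixed dimension $d\ge2$ and any $0<\delta\le1/2$, a center $x$ with $w(x)\ge w^*-\delta\operatorname{diam}P$ can be found in $O(n\log n+\delta^{-d-1})$ time. For $2\le G\le n$, a $G$-approximation can be found in $O(n\log n+(n/G)^{d+1})$ time.*

**Proof.** Scale $P$ so that a smallest enclosing axis-parallel cube has side $1$. Let $h=2^{-J}$ be within a factor $2$ of a sufficiently small constant times $\delta$. For $0\le j\le J$, divide the cube into cubes of side $\ell_j=2^jh$, and put
$$\theta_j=h\,\ell_j^{1/(2d+2)}\le h.$$
Give each nonempty cube $C$ of level $j\ge1$, with center $o$, the set of Lemma 11 for $\ell=\sqrt d\,\ell_j$ and $\theta=\theta_j$.

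For each $x$ in this set we compute a set $L(C,x)$ of multiples of $\theta_j$ that approximates
$$\{|x-p|-|x-o|:p\in P\cap C\}. \tag{11}$$
At level $0$ we use the set $\{0\}$ for every $x$.

At a higher level, take each nonempty child $C'$, with center $o'$, and let $x'$ be the representative of $x$ for $C'$. Add $|x-o'|-|x-o|$ to the elements of $L(C',x')$, and round them to multiples of $\theta_j$. Then $L(C,x)$ is the union of the results over all children.

Let $E_j$ be the largest Hausdorff distance between $L(C,x)$ and the set (11) at level $j$. Then $E_0=O(h)$ and $E_j\le E_{j-1}+O(\theta_j)$. The $\theta_j$ form a geometric sequence, so $E_j=O(h)$ throughout.

Each $L(C,x)$ can thus be stored in an array of length $O(\ell_j/\theta_j)$ and computed in time proportional to that length. Level $j$ costs
$$O\big(\ell_j^{-d}(\ell_j/\theta_j)^{d+1}\big)=O\big(\ell_j^{1/2}h^{-d-1}\big),$$
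and these costs sum to $O(h^{-d-1})$.

If two finite sets of reals are at Hausdorff distance at most $E$, their largest gaps differ by at most $2E$. At the root, choose the center whose array has the largest gap. By Lemma 11 it satisfies $w(x)\ge w^*-O(h)\ge w^*-\delta$. We evaluate $w(x)$ by sorting. As $\operatorname{diam}P\ge1$, the first claim follows.

For the second claim take $\delta=G/(2n)$. Also evaluate a center placed at a site that is extreme in a coordinate of range $1$. This center has $w\ge1/(n-1)$, which suffices if $w^*\le G/n$. Otherwise $w^*-\delta\ge w^*/2\ge w^*/G$, and the first center suffices. □

### 4.3. Complexity

Theorems 4, 10 and 12 combine as follows.

**Corollary 13.** *Assume SETH or the 3-uniform hyperclique hypothesis, for randomized algorithms in the model of this section. For the Euclidean norm in fixed dimension $d\ge2$, the optimal exponent of $n$ for computing $w^*$ is $d+1$. For $0\le\alpha\le1$, the optimal exponent for computing a $2n^\alpha$-approximation is*
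$$\max\{1,\ (d+1)(1-\alpha)\}.$$

The term $1$ reflects the need to read the sites.

## 5. Illustrative examples

### 5.1. Reading digits

Work in base $10$, with nonzero digits permitted at positions $U=\{0,1,4\}$, and take
$$F(t)=10021+20013\,t+30032\,t^2.$$
None of $4\pm1$ and $4\pm2$ is in $U$. Accordingly, positions $4,5,6$ of $F(10)=3213351$ hold the digits $1,2,3$ that the three coefficients have at position $4$.

Likewise none of $1\pm2$ and $1\pm4$ is in $U$. Positions $1,3,5$ of $F(100)=302331321$ hold the digits $2,1,3$ that the coefficients have at position $1$.

Property (1) achieves the same for any $k$ residue classes at once, while leaving only an arbitrarily small fraction of the positions unused.

### 5.2. Why a circle cannot be treated as a parabola

A circle that rises by about $N$ over a horizontal distance $H\gg N$ has radius $R\approx H^2/(2N)$. It departs from its osculating parabola by about $H^4/(8R^3)=N^3/H^2$.

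Making this error smaller than one gate requires $H$ to be of order at least $N^{3/2}$. The walls then need about $N^{3/2}$ sites, and a lower bound of $N^3$ would be only quadratic in $n$.

Theorem 5(b) allows the higher Taylor terms to take whatever values the circle dictates. This is why $H=O(N^{1+3/r})$ suffices, with $r$ as large as we please.

## 6. Conclusion and extensions

Under SETH, or under the hyperclique hypothesis, the cubic algorithms for the largest empty annulus are optimal up to a factor $n^{o(1)}$. For the Euclidean norm we have determined, under the same assumptions, the exponent in every fixed dimension and its trade-off against the approximation factor. The difficulty lies in choosing which sites go inside. Once that choice is made and is feasible, the proof of Theorem 10 finds the best width in expected linear time. In particular, our lower bound does not apply to the labeled model of [17].

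Three questions remain. Polyhedral norms are not curved, so Theorem 4 says nothing about the square annulus of [2]. For curved norms other than the Euclidean one we have proved the lower bound, but have not given matching algorithms. Finally, the result leaves room for savings of a subpolynomial factor.
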